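# UNIVERSALITY AND INTRACTABILITY OF ZERO-SUM GAMES FOR MULTI-PARAMETER PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players take turns in advancing one of $d$ independent Markov reward processes. We prove that this zero-sum bandit game reproduces exactly the discounted games described by Boolean circuits. This holds even when all processes are deterministic cycles and one player's rewards are $\lambda$ times the other's, for any $\lambda\neq1$. For every fixed discount rate the game is therefore EXPTIME-complete, and solving it requires time $n^{\Omega(d)}$ on inputs of length $n$, without any unproved hypothesis. Thus no general index theorem holds, and value iteration on the product space is optimal up to a polynomial.

## 1. Introduction

This paper concerns the two-player version of the multi-armed bandit problem. For one player, independence of the arms removes the curse of dimensionality. By the index theorem of Gittins–Jones [6] (see also Whittle [13] and Mandelbaum [7]), it is optimal to compare numbers computed from each arm separately, and for finite arms these numbers can be found in polynomial time (Varaiya–Walrand–Buyukkoc [12]). Yoshida [14] formulated a zero-sum game on the same independent arms. He solved it by Bellman's equations on the product of the state spaces, whose size is exponential in the number of arms. This leaves the question whether independence can be exploited for two players as it can for one. Our purpose is to prove that in general it cannot, by an index or by any other method.

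The game is as follows. Players A and B alternately select one of $d$ arms. The selected arm makes one transition, and the other arms stay frozen. The mover receives from his opponent a reward which depends only on the state of that arm. It is given by a function $f$ for A and by a function $g$ for B, and it is discounted at rate $\beta$.

We obtain the following results. The simulation and all lower bounds hold for deterministic cyclic arms and $g=\lambda f$, with any fixed rational $\lambda\ne1$.

1. Every game described by a circuit is simulated by a bandit game of polynomial size. The values are related by an exact affine formula, and the optimal plays correspond (Theorem 1).
2. For every fixed rational $\beta\in(0,1)$, comparing the value with a given number is EXPTIME-complete. With $d$ arms, finding the value or an optimal arm takes time $n^{\Theta(d)}$ (Theorem 2).
3. Approximating the value is EXPTIME-hard if $\beta$ and the accuracy are given in binary. It is PSPACE-hard even if the effective horizon and the inverse accuracy are polynomially bounded (Theorem 3).

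The case $\lambda=0$ is a bandit with a saboteur who only wastes rewards. The case $\lambda=-1$ is a single reward stream which A maximizes and B minimizes. For $\lambda$ near $1$ the players value every state almost equally. We make no claim about $\lambda=1$. For finite undiscounted stacks with $f=g$, Brown–Brown [4] have given a linear-time solution.

Earlier lower bounds concern models with more interaction or more control. Papadimitriou–Tsitsiklis [10] proved PSPACE-hardness for restless bandits, whose unselected arms also move. Morris [8] proved PSPACE-completeness for sums of combinatorial games, whose components contain choices. Muscholl–Walukiewicz [9] proved EXPTIME-completeness for simulation by a product of independent automata, which are coordinated by the requests of a further automaton. Unconditional exponential bounds for games go back to Stockmeyer–Chandra [11], and bounds of arbitrarily high polynomial degree to Adachi–Iwata–Kasai [1]. Brânzei–Peres [3] studied a different competitive bandit model, with privately observed rewards. We know of no earlier hardness result for the game of [14].

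In that game no arm can read another, and the only resource which the arms share is time. We let one arm act as a clock, which makes the players alternate in long turns. In his turn A opens a batch of arms, and then B works off the rewards which they release. Because of discounting, the value of B's best schedule is not additive over the batch. We show that, up to a constant, it can be made any polynomial of degree three in the batch, and this suffices to evaluate a circuit.

Section 2 defines the games and proves a lemma on enforcing rules by rewards. Sections 3.1 and 3.2 construct the arms and the long turns, and Sections 3.3 and 3.4 prove the simulation theorem. Section 4 derives the complexity of the optimal values and strategies.

## 2. Zero-sum Games and Circuit Games

### 2.1. Zero-sum games for multi-parameter processes

For $i=1,\dots,d$, arm $i$ is a Markov chain $X^i$ on a finite set $E^i$ with reward functions $f^i$ and $g^i$. The chains are independent. Put $E=\prod_iE^i$ and let $0<\beta<1$. Write $U_F$ for the value to A when A moves first, and $U_S$ when B moves first. By [14, Theorems 1 and 2], these functions are the unique solution of

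$$
\begin{aligned}
U_F(x)&=\max_i \boldsymbol E^x\big[f^i(X^i_1)+\beta U_S(x^1,\dots,X^i_1,\dots,x^d)\big],\\
U_S(x)&=\min_i \boldsymbol E^x\big[-g^i(X^i_1)+\beta U_F(x^1,\dots,X^i_1,\dots,x^d)\big].
\end{aligned}\tag{2.1}
$$

Iteration of (2.1) converges with ratio $\beta$. Selections attaining the maximum or minimum are called *optimal*, and they form optimal strategies. An *optimal play* is a play all of whose selections are optimal. We let A move at even times and B at odd times.

An arm is *cyclic* if its transition is a deterministic cyclic permutation of its states. For cyclic arms we attach each reward to the state which is left, instead of the state which is entered. This only shifts $f$ and $g$ by one step. To *select a state* means to select the arm which is in that state.

### 2.2. Circuit games

A *circuit game* $G$ has a modulus $N\ge2$ and wires $0,1,\dots,h$, where $h\ge1$. Wire $j$ has a counter $c_j\in\mathbb Z_N$ with a given initial value. In each round $r=0,1,\dots$ the wires take values $y_j\in\{0,1\}$. First B chooses $y_0$, except that $y_0=0$ in round $0$. Each wire $j\geq1$ is of one of three kinds:

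- a *free wire*, whose value is chosen by A;
- a *test*, with $y_j=1$ if and only if $c_i\in D$, for a given wire $i$ and a given set $D\subset\mathbb Z_N$;
- a *gate*, with $y_j=\phi(y_i,y_{i'})$, for given $i,i'<j$ and a given Boolean function $\phi$.

Then B pays $y_h$ to A, and each $c_j$ is replaced by $c_j+y_j$. Both players see everything. We write $\operatorname{val}(G;\delta)$ for the value when round $r$ has weight $\delta^r$. Optimal choices and optimal plays are defined by Bellman's equation, as above.

If $N$ is even, a bit can be stored as the parity of a counter, whose wire computes the sum modulo $2$ of the old and the new bit. Hence the case $N=2$ already contains every game on bit strings in which B chooses a bit, A chooses a string, and Boolean circuits give the next position and a payment in $\{0,1\}$.

### 2.3. Enforcement of restrictions

Fix cyclic arms and their initial states. A *history* is a finite sequence of selections. A *restriction* is a non-empty set $K$ of histories which is closed under taking initial segments, and in which every history can be extended by one step. A *reward* is a pair $R=(f,g)$, and $\|R\|$ is the largest absolute value taken by $f$ or $g$. The *$R$-payoff* of a play is A's discounted net gain.

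Let $(K,R)$ be the game in which both players must stay in $K$. The usual contraction argument shows that its value function is the unique bounded solution of Bellman's equation on $K$. We write $\operatorname{val}(K,R)$ for its value at the empty history.

Let $K'\subset K$ be restrictions. We say that $R$ *enforces $K'$ in $K$ with margin* $\Delta>0$ if there is a number $u$ with the following properties.

**(a)** Every play in $K'$ has $R$-payoff $u$.

**(b)** If a player makes the first selection outside $K'$ at time $t$, then his opponent has a continuation strategy in $K$ which makes the $R$-payoff of the whole play worse than $u$, for the deviator, by at least $\Delta\beta^t$.

**LEMMA 1.** *Let $R$ enforce $K'$ in $K$ with margin $\Delta$. Let $R'$ be any reward, and put $\varepsilon=(1-\beta)\Delta/(3\max\{1,\|R'\|\})$. Then*

$$\operatorname{val}(K,R+\varepsilon R')=u+\varepsilon\operatorname{val}(K',R'),$$

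*and the games $(K,R+\varepsilon R')$ and $(K',R')$ have the same optimal plays.*

PROOF. Let $s\in K'$, and count payoffs from the end of $s$. By (a), all continuations of $s$ in $K'$ have the same $R$-payoff $u(s)$. Let $W(s)$ be the value of $(K',R')$ after $s$.

Suppose that a player leaves $K'$ at $s$. By (b), his opponent can make the $R$-payoff worse than $u(s)$ by $\Delta$. The $\varepsilon R'$-payoff of any continuation differs from $\varepsilon W(s)$ by at most $2\varepsilon\|R'\|/(1-\beta)\le2\Delta/3$. So the deviator does worse than $u(s)+\varepsilon W(s)$ by at least $\Delta/3$.

Hence either player guarantees $u(s)+\varepsilon W(s)$ by selecting optimally for $(K',R')$ until the other leaves $K'$, and then using (b). This number is therefore the value after $s$, and no selection leaving $K'$ is optimal. Every selection inside $K'$ satisfies the one-step equation for $u(\cdot)$ with equality. So it is optimal for $R+\varepsilon R'$ exactly when it is optimal for $(K',R')$. □

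## 3. Simulation of Circuit Games

### 3.1. The arms

Fix a circuit game $G$ and put $k=h+2$. The $2k-1$ symbols

$$*\quad\text{and}\quad(j,y)\qquad(0\le j\le h,\ y\in\{0,1\})$$

are called *tokens*, and $(0,0),(0,1)$ are the *signal tokens*. A *label* is a pair consisting of a token and an element of $\mathbb Z_N$. Let $S_1,\dots,S_m$ list all sets of at most three labels, including the empty set. Put

$$\ell=m+2,\qquad L=k\ell,\qquad T_0=2k+2L+2,$$

$$\gamma=\beta^2,\quad \eta=\beta^{2k+1},\quad\delta=\beta^{T_0},\quad\theta=\frac{(1-\gamma)\delta}2,\quad [j]=\frac{1-\gamma^j}{1-\gamma}.$$

We shall use the inequalities

$$\eta\le\gamma\quad\text{and}\quad\eta\gamma^L\ge\delta.\tag{3.1}$$

We construct $2h+6$ cyclic arms, and we assign an *owner* to every state.

**Token arms.** The arm of a token consists of $N$ consecutive *segments*, numbered by $\mathbb Z_N$. Thus segments correspond to labels. A segment consists of one state owned by A, its *entrance*, followed by $\ell$ states owned by B, its *jobs*. To *open* a token is to select it at an entrance. With $c_j$ denoting the initial counters, the tokens $*$, $(j,1)$ and $(j,0)$ start at the entrances numbered $0$, $c_j$ and $-c_j$. The only exception is $(0,1)$, which starts one step earlier, at the last job of the preceding segment.

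**Pass arms.** There are two arms with a single state, one owned by each player. To *pass* is to select one's own pass arm.

**The clock.** This arm consists of a block of $k+1$ states owned by B, followed by a block of $L+1$ states owned by A. It starts at the second state of B's block.

Let $K_0$ be the set of all histories. Let $K_1$ be the restriction that each player selects only states which he owns; the pass arms make this always possible. Below, all rewards which are not mentioned are zero.

### 3.2. Enforcement of rounds

Let $K_2\subset K_1$ require that a player select the clock whenever it is his turn and he owns its current state.

**LEMMA 2.** *A reward of norm at most $2$ enforces $K_2$ in $K_1$ with margin $\theta$.*

PROOF. At the last state of a block, give its owner the reward $1+\beta^{2q+1}$, where $q+1$ is the length of the other block. Suppose that the current state of the clock is followed by $j$ further states of its block. We claim that the value to its owner is $\gamma^j$ if he is to move, and $\beta\gamma^j$ otherwise.

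We check Bellman's equation. The other player cannot move the clock, so each of his selections gives the owner $\beta\gamma^j$. If the owner selects the clock, he gets $\beta\cdot\beta\gamma^{j-1}=\gamma^j$ when $j\ge1$, and $1+\beta^{2q+1}-\beta\gamma^q=1$ when $j=0$. Any other selection gives him $\gamma^{j+1}$.

Thus the claim holds, and the optimal selections are exactly those permitted by $K_2$. Every other selection loses $(1-\gamma)\gamma^j\ge(1-\gamma)\gamma^L\ge\theta$. This gives (a) and (b). □

A play in $K_2$ splits into *rounds* of length $T_0$. Counting from the beginning of a round, A is free at times $0,2,\dots,2k-2$, and B is free at times $2k+1,2k+3,\dots,2k+2L-1$. At all other times the clock is selected. We call the free times *slots*. So A has $k$ slots, with weights $1,\gamma,\dots,\gamma^{k-1}$, and then B has $L$ slots, with weights $\eta,\eta\gamma,\dots,\eta\gamma^{L-1}$.

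A job is *pending* if its segment has been entered and the job has not been selected since. The *backlog* is the number of pending jobs. It is $1$ initially. Each opening raises it by $\ell$, and each job selected lowers it by $1$.

Let $K_3\subset K_2$ forbid passing. As long as nobody passes, the backlog is $1$ at the beginning of every round. So A finds $2k-2\ge k$ tokens at entrances, and B finds a job in every slot. Hence $K_3$ is a restriction.

In the next two proofs, payoffs after a deviation are counted from the beginning of the round in which it occurs. A loss of $\theta$ on this scale implies (b) with margin $\theta$.

**LEMMA 3.** *A reward of norm at most $L$ enforces $K_3$ in $K_2$ with margin $\theta$.*

PROOF. Put $u=\theta-\eta$. Give B the reward $1$ for each job, and give A the reward $a$ for each entrance, where

$$a[k]=\eta[L]+(1-\delta)u.\tag{3.2}$$

Then every play in $K_3$ has payoff $u$. Since $(1-\delta)u>-\eta$, we have $a>0$. By (3.1),

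$$\eta\gamma[L]-a[k]=\eta(\gamma^L-\delta)-(1-\delta)\theta\ \ge\ \delta-\gamma\delta-\theta>0 .$$

In particular $a\le L$. The ratio $[j\ell]/[j]=\sum_{i=0}^{\ell-1}\gamma^{ij}$ decreases in $j\ge1$. Therefore

$$a[j]\le\eta\gamma[j\ell]\qquad(0\le j\le k).\tag{3.3}$$

Suppose that A passes first. Let B select a job whenever he can. In the current round A opens some number $j\le k-1$ of tokens, and B clears the backlog $j\ell+1\le L$. By (3.3), the payoff of this round is at most

$$a[j]-\eta[j\ell+1]=a[j]-\eta\gamma[j\ell]-\eta\le-\eta .$$

Each later round begins with no backlog. If A opens $j$ tokens in it, its payoff is at most $a[j]-\eta[j\ell]\le0$. The total is at most $-\eta=u-\theta$.

Suppose that B passes first, in the slot of weight $\eta\gamma^i$. Then A has already opened $k$ tokens in this round. Let A pass in all his later slots. From the beginning of this round, B can select only $L+1$ jobs in all. His best $L+1$ slots are the other $L-1$ slots of this round and the first two of the next. By (3.2) and (3.1), the payoff is at least

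$$
\begin{aligned}
a[k]-\eta[L]+\eta\gamma^i-\delta\eta(1+\gamma)
&=u-\delta\theta+\eta\gamma^i-\delta\eta\gamma\\
&\ge u-\theta+\delta-\delta\gamma=u+\theta .\qquad\square
\end{aligned}
$$

Next we give B his choice of a bit. Call the last job of a segment of a signal token a *return*. Let $K_4\subset K_3$ impose two further rules:

- In his last slot, A opens a signal token if one is still at an entrance.
- B selects no return before his last slot.

Suppose that the job pending at the beginning of a round is a return, as it is initially. Then A opens the other signal token in one of his slots. After A's slots $L+1$ jobs are pending, and exactly two of them are returns. B uses his first $L-1$ slots for all the other jobs. In his last slot he chooses one of the two returns, and the other stays pending. By induction $K_4$ is a restriction, and in it **B chooses which signal token A must open in the next round**.

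**LEMMA 4.** *A reward of norm $1$ enforces $K_4$ in $K_3$ with margin $\theta$.*

PROOF. Let B pay $1$ for each return. In $K_4$ every round has payoff $\omega=\eta\gamma^{L-1}\ge\delta$, which gives (a).

Suppose that A deviates. Let B select a return only when no other job is available. At least two jobs are pending in his last slot, and at least three in every earlier slot. At most two pending jobs are returns, and in the current round only one is. Returns come last in their segments, so they block no other pending job. Hence B pays nothing in the current round and at most $\omega$ in each later round. Thus A loses at least $\omega\ge\theta$.

Suppose that B deviates. He pays at least $\omega/\gamma$ in the current round. Afterwards let A open, in every round, all signal tokens which are at entrances. Then two returns are pending, and only one job survives the round. So B pays at least $\omega$ in each later round. His loss is at least $\omega/\gamma-\omega\ge\theta$. □

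### 3.3. Rewards which evaluate the circuit

In a round of $K_4$, let $Y$ be the set of the labels of the $k$ segments which A enters. Apart from the prescribed signal token, A may open any $k-1$ non-signal tokens. The next lemma supplies the interaction between the arms.

**LEMMA 5.** *Let $Q(Y)=\sum_{e=1}^m q_e\mathbf 1\{S_e\subset Y\}$ with arbitrary real $q_e$. There are rewards for B on the jobs, and a constant $Q_0$, with the following property. In every round of $K_4$, the largest discounted reward which B can collect is $Q_0-Q(Y)$, whichever return he chooses.*

PROOF. For a set $S$ of labels we have

$$\mathbf 1\{S\subset Y\}=\prod_{\xi\in S}\frac{1-\gamma^{\mathbf 1\{\xi\in Y\}}}{1-\gamma}
=(1-\gamma)^{-|S|}\sum_{S'\subset S}(-1)^{|S'|}\gamma^{|Y\cap S'|}.$$

Hence $Q(Y)=\sum_e\mu_e\gamma^{|Y\cap S_e|}$, with coefficients satisfying

$$\mu:=\max_e|\mu_e|\le m(1-\gamma)^{-3}\max_e|q_e|.$$

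Put

$$\rho_e=\frac{(1-\gamma)(\mu_e+\mu)}{\eta\gamma^{ke}}\ge0,\qquad n_e(\xi)=e+\mathbf 1\{\xi\in S_e\}.\tag{3.4}$$

Give the $i$-th job of the segment $\xi$ the reward $\sum_{e:\,i\le n_e(\xi)}\rho_e$. Since $n_e(\xi)\le\ell-1$, the last job of every segment has reward zero. In particular, returns have reward zero.

Let $J_e$ consist of the first $n_e(\xi)$ jobs of each segment $\xi\in Y$. Then $|J_e|=ke+|Y\cap S_e|$. B's reward is the sum over $e$ of $\rho_e$ times the total weight of the slots used for $J_e$. So it is at most

$$\eta\sum_e\rho_e\big[\,ke+|Y\cap S_e|\,\big].\tag{3.5}$$

Since $n_e(\xi)\le e+1\le n_{e+1}(\xi)$, we have $J_1\subset J_2\subset\dots\subset J_m$. Each $J_e$ consists of initial parts of segments and contains no return. Thus B attains (3.5) by selecting $J_1$, then $J_2\setminus J_1$, and so on, and finally the remaining non-returns and either return.

By (3.4), the number (3.5) equals

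$$\frac{\eta}{1-\gamma}\sum_e\rho_e-\mu\sum_e\gamma^{|Y\cap S_e|}-Q(Y).$$

The $S_e$ run over all sets of at most three labels. By symmetry, the middle sum depends only on $|Y|=k$. □

We now choose $Q$. Values $y_0,\dots,y_h$ in round $r$, with counters $c_j$, will be encoded by

$$Y=\{(*,r)\}\cup\{((j,1),c_j):y_j=1\}\cup\{((j,0),r-c_j):y_j=0\},\tag{3.6}$$

where segment numbers are taken modulo $N$. Accordingly, we say that a label of the token $(j,y)$ *asserts* $y_j=y$. The label $((i,1),b)$ also asserts $c_i=b$, and the labels $((i,0),b)$ and $(*,r)$ together assert $c_i=r-b$.

A set of at most three labels is *forbidden* in either of two cases:

- It contains labels of both tokens of one wire.
- It asserts a value for a gate and values for its inputs, or a value for a test and a value for the tested counter, and these values break the rule of that wire.

Put

$$Q(Y)=\sum_{b\in\mathbb Z_N}\mathbf 1\{((h,1),b)\in Y\}-\frac2{1-\delta}\,\#\{\text{forbidden subsets of }Y\}.\tag{3.7}$$

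This has the form required in Lemma 5.

Call a quantity *moderate* if it is bounded by a polynomial of absolute degree in $h$, $N$, $1/(1-\beta)$ and $1/\delta$. From Section 3.4 on, the coefficients may depend on $\lambda$.

**PROPOSITION 1.** *There are a reward $R^*$ and numbers $u$ and $\kappa>0$, with $\|R^*\|$ and $1/\kappa$ moderate, such that*

$$\operatorname{val}(K_1,R^*)=u+\kappa\operatorname{val}(G;\delta).$$

*The optimal plays of $(K_1,R^*)$ lie in $K_4$. Their sequences of sets $Y$ are exactly the encodings (3.6) of the optimal plays of $G$.*

PROOF. Let $R'$ be the reward given by Lemma 5 for (3.7). In $K_4$, the states at the end of a round depend only on the states at its beginning, on $Y$ and on the return chosen. They do not depend on the order of the selections. So in optimal play of $(K_4,R')$, B uses a best order. Apart from the constant $-Q_0/(1-\delta)$, the game therefore reduces to the following one: in each round A chooses $Y$ and receives $Q(Y)$, and then B chooses the next signal token.

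Suppose that at the beginning of round $r$ the next entrances of $*$, $(j,1)$ and $(j,0)$ have the numbers $r$, $c_j$ and $r-c_j$. This is true for $r=0$, when the available signal token is $(0,0)$. Since $k=h+2$, a choice which does not open both tokens of any wire must open $*$ and exactly one token of each wire. So it has the form (3.6), with $y_0$ prescribed. Such a set has no forbidden subset exactly when $y$ obeys all tests and gates. In that case $Q(Y)=y_h$, and our supposition holds in round $r+1$ with the counters $c_j+y_j$.

Thus, as long as A avoids forbidden subsets, the game is $G$, and A secures a non-negative payoff. Since $Q\le1$ always, a choice with a forbidden subset gives him at most $1/(1-\delta)-2/(1-\delta)<0$ from that round on. It is therefore never optimal. We conclude that

$$\operatorname{val}(K_4,R')=-\frac{Q_0}{1-\delta}+\operatorname{val}(G;\delta),$$

with the stated correspondence of optimal plays.

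Now apply Lemma 1 three times, with the rewards of Lemmas 4, 3 and 2 in this order. Their norms and $1/\theta$ are moderate. So is $\|R'\|$, by (3.1), (3.4) and (3.7). Hence $\|R^*\|$ and $1/\kappa$ are moderate. □

### 3.4. Proportional rewards and the simulation theorem

Call a reward *proportional* if $g=\lambda f$. Linear combinations of proportional rewards are proportional.

**LEMMA 6.** *Let $\lambda\ge0$ and $\lambda\ne1$. Consider a game with cyclic arms, discount rate $\beta^3$, a reward $(\tilde f,\tilde g)$ of norm at most $1$, and value $\tilde U$. Replace every state by three consecutive states. Then the new arms, with discount rate $\beta$, carry a proportional reward with the following properties.*

(i) *The value is $u+\kappa\tilde U$ for explicit numbers $u$ and $\kappa>0$. The norm of the reward and $1/\kappa$ are bounded by a polynomial of absolute degree in $1/\beta$ and $1/(1-\beta)$.*

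(ii) *The optimal plays are those of the given game, with every selection made three times in succession.*

PROOF. Replace a state $z$ by $z_0,z_1,z_2$, said to be of *types* $0,1,2$. All arms begin in type $0$. Call the selection of a state of type $0$ a *start*. Call a selection *patient* unless it is a start made while some arm is not of type $0$.

Let $K'$ be the restriction to patient selections. In $K'$ the arm selected at time $3i$ is selected again at times $3i+1$ and $3i+2$. It is chosen by A for even $i$ and by B for odd $i$. Define a proportional reward $R'$ by

$$f(z_0)=\frac{\tilde f(z)-\lambda\tilde g(z)}{1-\lambda^2},\qquad f(z_1)=\frac{\lambda\tilde f(z)-\tilde g(z)}{\beta(1-\lambda^2)},\qquad f(z_2)=0 .$$

Then $f(z_0)-\beta g(z_1)=\tilde f(z)$ and $g(z_0)-\beta f(z_1)=\tilde g(z)$. So $(K',R')$ is the given game. By Lemma 1, it remains to enforce $K'$ by proportional rewards.

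Let $R$ be given by $f=-1$ on type $0$ and $g=\lambda f$. Thus a start costs A the amount $1$ and costs B the amount $\lambda$. In any play, let $t_0<t_1<\cdots$ be the times of the starts. Each start makes two other selections possible. Hence $t_i\le3i$, with equality exactly when start $i$ is patient. In particular, a patient start is made by the same player and at the same time as in $K'$.

*Case $\lambda>0$.* Let the opponent of the deviator remain patient, and compare the play with a play in $K'$, start by start. A patient start changes nothing. An impatient start $i$ is made by the deviator. If his cost is $b\in\{1,\lambda\}$, he pays $b\beta^{t_i}$, instead of paying $b\beta^{3i}$ or receiving a non-negative amount. Since $t_i<3i$, he loses at least $b(1-\beta)\beta^{t_i}$. So $R$ enforces $K'$ with margin $(1-\beta)\min\{1,\lambda\}$.

*Case $\lambda=0$.* Let $K''$ require patience, except that B may make a start at times $6i+1$. If he does, the next four selections are not starts. So in $K''$ all arms are of type $0$ at the times $6i$, and A makes starts exactly at these times. This gives (a) for $R$ and $K''$.

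If A leaves $K''$ at time $t$, let B be patient from then on. Then B makes only odd-numbered starts, which cost nothing, and the comparison above shows that A loses at least $(1-\beta)\beta^t$. If B leaves $K''$, he makes start $2i+2$ at a time $t\in\{6i+3,6i+5\}$. By remaining patient, A saves at least $\beta^{6i+6}\ge\beta^3\beta^t$. So $R$ enforces $K''$ with margin $\min\{1-\beta,\beta^3\}$.

Finally take $f=1$ on type $1$ and $g=0$. In a period of six steps played as in $K'$, A receives $\beta^4$, counted from the beginning of the period. In any other period of $K''$, B makes a start at time $6i+1$, and A can receive at least $\beta^2$ by selecting type $1$ next. Only B can be the first to leave $K'$ within $K''$. So this reward enforces $K'$ in $K''$ with margin $\beta-\beta^3$. Two applications of Lemma 1 complete the proof. □

**THEOREM 1.** *Let $\lambda\ne1$, and let $G$ be a circuit game. Put $T=T_0$ if $\lambda<0$ and $T=3T_0$ if $\lambda\ge0$, so that $T=O(h^4N^3)$. For every $\beta\in(0,1)$ there is a zero-sum game with $2h+6$ cyclic arms of $O(h^4N^4)$ states each, with $|f|\le1$, $g=\lambda f$ and an initial state $x$, such that the following hold.*

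(i) *There are numbers $u$ and $\kappa>0$ with*

$$U_F(x)=u+\kappa\operatorname{val}(G;\beta^T),\qquad \frac1\kappa\le C_\lambda\Big(\frac{hN}{(1-\beta)\beta^T}\Big)^{C}.\tag{3.8}$$

*Here $C$ is absolute, and $C_\lambda$ depends only on $\lambda$.*

(ii) *In each period $rT\le t<(r+1)T$, an optimal play selects exactly one arm $(j,y_j)$ of the two arms belonging to each wire $j\ge1$. The resulting sequences of values $(y_1,\dots,y_h)$ are exactly those of the optimal plays of $G$.*

(iii) *For rational $\beta$ and $\lambda$, the game, $u$ and $\kappa$ can be computed in time polynomial in $h$, $N$ and the lengths of $\beta$ and $\lambda$. The degree of the polynomial is absolute.*

PROOF. Let $\lambda<0$. Put $f=1$ on A's states, $f=-1$ on B's states, and $g=\lambda f$. Then A receives $1$ on his own states and $-1$ on the others. Likewise B receives $|\lambda|$ on his own states and $-|\lambda|$ on the others. The opponent of a deviator can always pass, so this reward enforces $K_1$ in $K_0$ with margin $2\min\{1,|\lambda|\}$. In $K_1$ only the values of $f$ on A's states and of $g$ on B's states matter. So the reward $R^*$ of Proposition 1 can be made proportional by changing its other values. Now apply Lemma 1.

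Let $\lambda\ge0$. Use Proposition 1 with discount rate $\beta^3$. A fine of $1$ for selecting a state of the other player enforces $K_1$ in $K_0$ with margin $1$. Apply Lemma 1, scale the reward to norm at most $1$, and apply Lemma 6.

In both cases a final scaling gives $|f|\le1$. This proves (i) and (ii). The sizes follow from $m=O(h^3N^3)$.

For (iii), note that all the rewards above are explicit. The constant $u$ of each enforcing reward is a geometric series, and $Q_0$ is given in the proof of Lemma 5. Every number is formed by a bounded number of arithmetic operations from $\lambda$ and from polynomials in $\beta$ which have degree $O(T)$ and integer coefficients of polynomial length. Hence the computation has the stated cost. □

An *index strategy* attaches a number to every state of every arm and selects an arm whose current number is largest. Ties are broken by a fixed order of the arms. We allow the numbers to depend on the whole game.

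**COROLLARY 1.** *For every $\beta$ and every $\lambda\ne1$, there is a game with ten cyclic arms and $g=\lambda f$ in which no index strategy of A is optimal.*

PROOF. Take $h=N=2$ and the gates $y_1=y_0$ and $y_2=0$. Both choices of $y_0$ in round $1$ are optimal for B. After either choice, the tokens $(1,0)$ and $(1,1)$ stand at the same pair of entrances. An optimal strategy of A must open $(1,y_0)$ and leave the other token where it is. An index strategy prefers the same one of these two arms in both cases. □

## 4. Complexity of the Optimal Values and the Optimal Strategies

The input is a game with rational data written in binary, together with a state $x$. Its length is denoted by $n$. Time is measured on deterministic multitape Turing machines. The *value problem* asks whether $U_F(x)$ is at least a given rational number. The *selection problem* asks for an optimal selection at $x$ for a given player.

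### 4.1. Value iteration and the verification of computations

**LEMMA 7.** *For arbitrary finite Markov arms the following hold.*

(i) *Both problems can be solved in time polynomial in $n$, $|E|$ and $1/(1-\beta)$.*

(ii) *$U_F(x)$ can be approximated within $\varepsilon$ in space polynomial in $n$, $1/(1-\beta)$ and $\log(1/\varepsilon)$.*

PROOF. With optimal selections fixed, (2.1) is a non-singular linear system of order $2|E|$. By Cramer's rule the values have denominators at most $2^b$, where $b$ is polynomial in $n$ and $|E|$. After $O((b+n)/(1-\beta))$ iterations of (2.1), the error is less than $2^{-2b-1}$. Continued fractions then recover the values exactly, and (2.1) gives the optimal selections. This proves (i).

For (ii), it suffices to make $O((n+\log(1/\varepsilon))/(1-\beta))$ iterations. The last iterate can be evaluated at $x$ by a depth-first recursion of this depth. □

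The next lemma uses the standard game for verifying a computation backwards, due to Chandra–Kozen–Stockmeyer [5]. We need to check that it requires few wires.

Fix a deterministic Turing machine $M$ with one two-way infinite tape. Its input begins at cell $0$, where the head starts. It accepts by entering an accepting state at cell $0$ and staying there forever.

**LEMMA 8.** *Let $w$ be a word, let $N\ge\max\{2,|w|\}$ be even, and put $H=N^p$ with $p\ge1$. In time polynomial in $p$ and $N$ one can construct circuit games $G$ and $G'$, with modulus $N$ and $O(p)$ wires, such that the following hold for every $\delta\in(0,1)$.*

(i) *If $M$ accepts $w$ within $H$ steps, then $\operatorname{val}(G;\delta)=1/(1-\delta)$. Otherwise $\operatorname{val}(G;\delta)\le1/(1-\delta)-\delta^H$.*

(ii) *In round $0$ of every optimal play of $G'$, a designated free wire has the value $1$ if and only if $M$ accepts $w$ within $H$ steps.*

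PROOF. Let the *window* $W(t,i)$ be the contents of the cells $i$ and $i+1$ at time $t$, including the head and the state if they are there. A window has a bounded number of bits, and a fixed function $\Phi$ satisfies

$$W(t+1,i)=\Phi\big(W(t,i-1),W(t,i+1)\big).$$

Extend $\Phi$ arbitrarily to all pairs of bit strings of that length.

The game $G$ runs as follows. Put $i_0=0$. In each round $r<H$, A names a pair, which he claims to be

$$\big(W(H-r-1,i_r-1),\ W(H-r-1,i_r+1)\big).$$

In round $0$ he receives $1$ if $\Phi$ of his pair shows the accepting state in its first cell. In round $r$ with $1\le r\le H$, B's bit $y_0$ picks a member $\sigma$ of the previous pair, and we put $i_r=i_{r-1}+2y_0-1$. If $r<H$, A receives $1$ if $\Phi$ of his new pair is $\sigma$. If $r=H$, he receives $1$ if $\sigma=W(0,i_H)$. In every later round he receives $1$. All other payments are $0$.

If $M$ accepts within $H$ steps, true claims earn $1$ in every round. Otherwise a pair which earns $1$ in round $0$ has a false member, and B picks it. The next pair, if it earns $1$, again has a false member, and so on. Hence A misses a payment by round $H$. This proves the estimates in (i).

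We now count the wires. The previous pair is stored in the parities of a bounded number of counters. The round number is stored in $p+1$ counters, as digits in base $N$, and it stops at $H+1$. Another number $J$ with $p+1$ digits starts at $-H/2$ modulo $N^{p+1}$ and is increased by $y_0$ in each round. After the increase in round $H$, it represents $i_H/2\in[-H/2,H/2]$.

A digit other than the lowest increases exactly when the preceding digit increases and equals $N-1$. So increments, and tests for equality with fixed numbers, need $O(p)$ wires. A test of an updated digit $c+y$ is a Boolean combination of $y$ and two tests of $c$. Finally, $W(0,i_H)$ is blank unless $0\le i_H/2<N$, that is, unless the $p$ upper digits of $J$ vanish. In that case each of its bits is given by a test of the lowest digit. Thus $O(p)$ wires suffice.

For $G'$, add a free wire and change only the payment of round $0$. A now receives $1$ if this wire correctly states whether $\Phi$ of his pair shows acceptance. Truthful play earns $1/(1-\delta)$. If the wire gives the wrong answer about $M$, then A either misses the first payment or has named a false pair, and B makes him miss a later payment. This proves (ii). □

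### 4.2. Exact solution

We use three standard facts, for which see Arora–Barak [2, Chapters 1, 3 and 4].

**(F1)** There are a one-tape machine $M$ as above and an integer $C_0$ with the following property. For every multitape machine $M'$ there is a word $w'$ such that $M$ accepts $w'w$ exactly when $M'$ accepts $w$. If $M'$ takes $t$ steps, then $M$ takes $O((t+|w|)^{C_0})$ steps.

**(F2)** For every integer $s\ge1$, some language is decidable in time $O(\nu^{3s})$ but not in time $O(\nu^s)$, where $\nu$ is the input length.

**(F3)** Deciding the truth of quantified Boolean formulas is PSPACE-complete.

**THEOREM 2.** *Fix any rational $\beta\in(0,1)$.*

(i) *The value problem is EXPTIME-complete. The selection problem is solvable in exponential time and is EXPTIME-hard under polynomial-time Turing reductions.*

(ii) *There are absolute constants $c>0$ and $d_0$ such that, for every $d\ge d_0$, both problems for games with at most $d$ arms can be solved in time $n^{O(d)}$, and neither can be solved in time $O(n^{cd})$.*

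*For every fixed rational $\lambda\neq1$, the lower bounds hold for cyclic arms with $|f|\le1$ and $g=\lambda f$.*

PROOF. The upper bounds follow from Lemma 7, since $|E|\le\min\{2^n,n^d\}$.

Let $M$ be the machine of (F1), and apply Theorem 1 to the games of Lemma 8. For $G$, the machine accepts its input within $N^p$ steps if and only if

$$U_F(x)\ge u+\frac{\kappa}{1-\beta^T}.\tag{4.1}$$

For $G'$, we obtain the first $T$ steps of an optimal play by solving $T$ instances of the selection problem. By Theorem 1(ii), these steps answer the same question.

For a language in EXPTIME, (F1) allows us to choose $N$ and $p$ polynomial in the input length $\nu$, with $N^p$ exceeding the running time of $M$. Both reductions then take polynomial time. This proves (i).

For (ii), take the language of (F2) for an integer $s$. We can choose $p=3C_0s+1$ and $N=O(\nu)$. The resulting games have at most $C_1s$ arms. Their lengths, the time needed to construct them, and $T$ are all $O(\nu^{C_2})$. Here $C_1,C_2\ge1$ are absolute, by Theorem 1(iii) and because $M$ is fixed. Only the implied constants depend on $s$, $\beta$ and $\lambda$.

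Put $d_0=4C_1C_2$ and $c=1/d_0$. For $d\ge d_0$, take $s=\lfloor d/C_1\rfloor$. An algorithm with running time $O(n^{cd})$ for either problem would decide the language in time $O(\nu^{C_2+C_2cd})$. But

$$C_2+C_2cd\le\frac d{2C_1}\le s,$$

which contradicts (F2). □

**COROLLARY 2.** *For fixed rational $\beta$, value iteration solves both problems in time $(n|E|)^{O(1)}$, whereas no algorithm solves either problem in time $n^{O(1)}|E|^{c/2}$.*

PROOF. The first statement is Lemma 7(i). Since $|E|\le n^d$, an algorithm as in the second statement would run in time $O(n^{cd})$ for all large $d$. □

### 4.3. Approximate solution

For fixed $\beta$, the gap in (4.1) may be doubly exponentially small. The last theorem shows what remains when less accuracy is required.

**THEOREM 3.** *Consider the problem of computing $U_F(x)$ within an additive error $\varepsilon$.*

(i) *If $\beta$ and $\varepsilon$ are given in binary, the problem is solvable in exponential time and is EXPTIME-hard.*

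(ii) *If $\beta$ is any fixed rational number in $(0,1)$ and $\varepsilon$ is given in binary, the problem is solvable in polynomial space and is PSPACE-hard.*

(iii) *The conclusion of (ii) also holds if $1/(1-\beta)$ and $1/\varepsilon$ are integers given in unary.*

*For every fixed rational $\lambda\neq1$, the lower bounds hold for cyclic arms with $|f|\le1$ and $g=\lambda f$.*

PROOF. The upper bounds follow from Lemma 7.

For (i), use the game $G$ in the proof of Theorem 2(i). Since $T$ does not depend on $\beta$, we may put $\beta=1-1/(2TH)$, which has polynomial length. Then $\beta^{TH}\ge1/2$. By Lemma 8(i) and (3.8), the values in the accepting and the rejecting case differ by at least $\kappa/2$. So accuracy $\kappa/8$ distinguishes them.

For (ii) and (iii), take a quantified Boolean formula in prenex form with $q$ variables. We form a circuit game with modulus $q+2$. One counter holds the round number and stops at $q+1$. In round $r$ with $1\le r\le q$, the $r$-th variable is set to B's bit if it is universal, and to a free bit of A if it is existential. Its value is stored in a counter which starts at $0$ and can increase only in that round. The payment is $0$ up to round $q$, and afterwards it is the truth value of the quantifier-free part.

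This game has polynomial size. Its value is $\delta^{q+1}/(1-\delta)$ if the formula is true, and $0$ otherwise. By Theorem 1, the formula is therefore decided by computing $U_F(x)$ with accuracy

$$\varepsilon\le\tfrac14\,\kappa\,\beta^{T(q+1)}.$$

For fixed $\beta$, such an $\varepsilon$ can be written with polynomially many bits. With (F3) this proves (ii). For $\beta=1-1/(2T(q+1))$ we have $\beta^{T(q+1)}\ge1/2$, and $1/\kappa$ is polynomially bounded by (3.8). So $1/(1-\beta)$ and $1/\varepsilon$ can be taken to be polynomially bounded integers. This proves (iii). □
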